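# Polynomial-time Bayesian inference for high-dimensional VARMA models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paulin and Elvira (2026) fit dense vector autoregressive moving-average (VARMA) models by the mode of a covariance-marginalized posterior, and leave open whether that posterior can be sampled efficiently. We show that it can, for identified and well-conditioned models, once the series length $T$ exceeds the dimension $d$ by a polylogarithmic factor. The number of parameters may thus be almost $T^2$. After one pass over the data, a draw accurate in total variation costs $\tilde O(d)$ gradient evaluations, each of $\tilde O(d^3)$ operations. The target is the full posterior, with no restriction to a compact set. We also prove that the posterior contracts in operator norm at the near-optimal rate $\tilde O(\sqrt{d/T})$, and that its global mode is unique and computable with polylogarithmically many gradients. In contrast, the exact maximum-likelihood estimator almost surely does not exist when $d\le T\le d^2/2$. The proofs combine a closed form for the partial-autocorrelation prior, an operator-norm bound on the inverse Fisher information, and a low-rank comparison that controls all posterior mass away from the truth.

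**Keywords:** VARMA, high-dimensional time series, posterior sampling, posterior contraction, partial autocorrelation

## 1 Introduction

Large Bayesian vector autoregressions are routine because their conjugate posteriors are explicit. They can also be learned from series not much longer than their dimension (Ghosh et al., 2019). A moving-average term gives a more economical model, but the posterior is then neither explicit nor log-concave. It is natural to ask whether this makes Bayesian inference fundamentally more expensive, in computation or in data.

Paulin and Elvira (2026), abbreviated PE below, give this question a concrete form. They combine a truncated likelihood, a Gaussian prior on partial-autocorrelation (PAR) coordinates, and an inverse-Wishart prior that is integrated out. In their experiments the posterior mode forecasts well when $T$ grows proportionally to $d$. Their theory, however, keeps $d$ fixed, restricts the parameters to a ball, and presupposes a near-global minimizer of a non-convex loss. Their paper ends by posing efficient sampling of the posterior as an open problem.

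In this paper, we solve that problem for identified models, down to $T=d\,\mathrm{polylog}(d)$. The difficulty is that the posterior has Euclidean radius about $d/\sqrt T$, which diverges when $T\ll d^2$. It does not concentrate on any small Euclidean ball where a Taylor expansion would apply. We show that it concentrates on a small *operator-norm* ball, and that it is strongly log-concave there.

*Table 1: Guarantees for the $\Sigma$-marginalized posterior, at fixed orders and conditioning and with truncation lag $m\asymp\log T$. The notation $\tilde O$ hides powers of $\log T$ and of the log-accuracy.*

| | PE | This paper |
|---|---|---|
| Dimension | fixed | up to $T/\mathrm{polylog}(T)$ |
| Parameter set | compact ball | all stationary invertible models |
| Identifiability | not required | required |
| Summed operator-norm error | $C_d\log T/\sqrt T$ | $\tilde O(\sqrt{d/T})$ |
| Global mode | assumed to be found | $\tilde O(1)$ gradients |
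| Posterior draw | open | $\tilde O(d)$ gradients |

**Contributions.** (i) A polynomial-time sampler for the posterior of PE (Theorem 5). (ii) Operator-norm contraction and global optimization at nearly the smallest possible sample size. Both follow from a deterministic theorem that also covers data that are only approximately VARMA (Theorem 4). (iii) A separation from maximum likelihood, which needs of order $d^2$ observations merely to exist (Proposition 6).

Section 2 defines the posterior and reviews earlier work. Section 3 computes its density in coefficient space, and Section 4 constructs the sampler. Section 5 states the guarantees. All proofs are in the appendices.

## 2 Background

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_u$ for the Schatten $u$-norm, and $s_1\ge s_2\ge\cdots$ for singular values.

### 2.1 VARMA models

Consider the $d$-dimensional model

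$$z_t=\sum_{j=1}^p\Phi_jz_{t-j}+a_t-\sum_{j=1}^q\Theta_ja_{t-j},\qquad a_t\overset{\rm iid}{\sim}N(0,\Sigma).$$

Collect its coefficients in $\theta=(\Phi_1,\dots,\Phi_p,\Theta_1,\dots,\Theta_q)\in\mathbb R^{d\times(p+q)d}$, and put $n_{\rm par}=(p+q)d^2$. Let $\Phi(z)=I-\sum_j\Phi_jz^j$ and $\Theta(z)=I-\sum_j\Theta_jz^j$. A polynomial is *stable* if it is invertible on the closed unit disk. Let $\Omega$ be the set of $\theta$ for which both polynomials are stable.

Write $A(z)=\Theta(z)^{-1}\Phi(z)=I-\sum_{j\ge1}\Pi_jz^j$. For a truncation lag $m\ge p+q$, put $\Pi(\theta)=(\Pi_1,\dots,\Pi_m)\in\mathbb R^{d\times md}$. Comparing coefficients in $\Theta A=\Phi$ gives

$$\Pi(\theta)=\theta\,G(\Pi(\theta)).\tag{1}$$

Here $G(\Pi)\in\mathbb R^{(p+q)d\times md}$ is affine in $\Pi$. Its block $(i,j)$ is $\mathbf 1\{i=j\}I$ for $i\le p$. Its block $(p+i,j)$ is $\Pi_{j-i}$ for $i\le q$, where $\Pi_0=-I$ and $\Pi_j=0$ for $j<0$.

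### 2.2 The $\Sigma$-marginalized posterior

**PAR coordinates.** For a stable $B(z)=I-\sum_{j=1}^rB_jz^j$, let $y$ be the stationary autoregression with these coefficients and innovation covariance $I$. Put $\gamma_s=\mathbb E\,y_ty_{t-s}^\top$, and let $\Xi_s$ be the covariance of $s$ consecutive values.

Let $\Sigma_s^f,\Sigma_s^b$ be the forward and backward prediction-error covariances of order $s$, with lower Cholesky factors $L_s^f,L_s^b$. Let $\Delta_s$ be the partial covariance of $y_t$ and $y_{t-s}$ given the intermediate values. Define

$$P_s=(L^f_{s-1})^{-1}\Delta_s(L^b_{s-1})^{-\top},\qquad M_s=P_s\operatorname{chol}(I-P_s^\top P_s)^{-\top}.$$

Then $L_0^f=L_0^b=\operatorname{chol}(\gamma_0)$, $L_r^f=I$, and

$$L_s^f=L_{s-1}^f\operatorname{chol}(I-P_sP_s^\top),\qquad L_s^b=L_{s-1}^b\operatorname{chol}(I-P_s^\top P_s).\tag{2}$$

The map $B_{1:r}\mapsto M_{1:r}$ is a diffeomorphism from the stable polynomials onto $\mathbb R^{rd^2}$ (PE, Proposition 1, following Ansley and Kohn, 1986, and Heaps, 2023). Applying it to $\Phi$ and $\Theta$ gives the PAR coordinates $\vartheta(\theta)\in\mathbb R^{n_{\rm par}}$.

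**Prior and posterior.** The coordinates $\vartheta_i$ are independent $N(0,\sigma_i^2)$, with $\sigma_-\le\sigma_i\le\sigma_+$. This includes the grouped variances of PE. Put $\mathrm{pen}=\sum_i\vartheta_i^2/(2\sigma_i^2)$. Independently, $\Sigma\sim\mathrm{IW}(\Psi_0,\nu_0)$ with $\Psi_0\succ0$ and $\nu_0>d-1$.

Let $x_t$ stack $z_t,\dots,z_{t-m+1}$, and set

$$R(\Pi)=\sum_{t=m}^{T-1}(z_{t+1}-\Pi x_t)(z_{t+1}-\Pi x_t)^\top,\qquad n=\nu_0+T-m.$$

The posterior of PE is

$$\pi(d\vartheta)\propto\det\{\Psi_0+R(\Pi(\theta))\}^{-n/2}\,e^{-\mathrm{pen}}\,d\vartheta .\tag{3}$$

Their maximum-a-posteriori (MAP) estimator maximizes this density in $\vartheta$. We also write $\pi$ for the induced law of $\theta$.

### 2.3 Identifiability of VARMA parameters

**Definition 1 (Regularity).** Let $\kappa\ge2$. A parameter $\theta$ is *$\kappa$-regular* if

- (R1) $\|\Phi(z)^{\pm1}\|\le\kappa$ and $\|\Theta(z)^{\pm1}\|\le\kappa$ for $|z|\le e^{1/\kappa}$;
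- (R2) $G(\Pi(\theta))\,G(\Pi(\theta))^\top\succeq\kappa^{-2}I$.

By (1), condition (R2) says quantitatively that $\Pi(\theta)$ determines $\theta$. No sparsity is imposed, and the moving-average term need not be small. A diagonal model with $\kappa$-regular channels is $\kappa$-regular in every dimension. Dense random models also have dimension-free constants, as we verify in the basic mixed case.

**Proposition 2 (Dense random models are regular).** Let $p=q=1$, $m\ge3$, $d\ge2$ and $\sigma\in(0,1/2)$. Suppose $\Phi_1,\Theta_1$ have independent $N(0,\sigma^2/d)$ entries. Then $\theta$ is $\kappa$-regular with probability at least $1-3e^{-cd}$, where $\kappa$ and $c>0$ depend only on $\sigma$.

### 2.4 Existing results on posterior computation

Samplers have been developed for large VARMA models (Chan et al., 2016) and for time-varying seasonal ARMA models (Fagerberg et al., 2026). We know of no complexity guarantee for a VARMA posterior in growing dimension. Ghosh et al. (2019) prove high-dimensional posterior consistency for pure autoregressions. Simpson and Diehl (2026) prove consistency of local optimizers of a Kalman gain in fixed dimension.

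Among general results, Belloni and Chernozhukov (2009) deduce polynomial mixing from asymptotic normality of the posterior. Generic conditions for normality require a sample size beyond the squared parameter count (Katsevich, 2025), which would read $T\gg d^4$ here.

Nickl and Wang (2024) are closest in method. We take from them the strategy of sampling a log-concave surrogate that agrees with the posterior near a pilot estimate. Their localization is Euclidean and uses the testing method of Ghosal et al. (2000). In our setting that method sets a test error $e^{-cT}$ against a prior mass of at most $e^{-cd^2}$, so it stops at $T\approx d^2$. Appendices B.2, B.4 and B.5 replace this step.

## 3 The posterior in coefficient space

Our argument makes low-rank changes to $\theta$. Such changes need not have low rank in PAR coordinates, so we need the prior density of $\theta$ itself. For $S\succ0$, let $\omega(S)$ be the product of the $d$ leading principal minors of $S$.

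**Proposition 3 (Jacobian of the PAR map).** Let $B(z)$ be stable, with companion eigenvalues $\lambda_1,\dots,\lambda_{rd}$. Then

$$\mathcal J(B):=\left|\det\frac{\partial M_{1:r}}{\partial B_{1:r}}\right|=\frac{(\det\gamma_0)^{d/2}}{\omega(\Sigma_r^b)\prod_{i\le j}(1-\lambda_i\lambda_j)}.\tag{4}$$

For the scalar partial-autocorrelation Jacobian, see Jones (1987).

Suppose $\sum_tx_tx_t^\top$ is invertible, and let $\hat\Pi$ be the least-squares VAR($m$) estimate. Define

$$\hat\Gamma=\frac1n\sum_tx_tx_t^\top,\qquad \hat\Sigma=\frac{\Psi_0+R(\hat\Pi)}n,\qquad X(\theta)=\hat\Sigma^{-1/2}\{\Pi(\theta)-\hat\Pi\}\hat\Gamma^{1/2}.$$

Since $R(\Pi)=R(\hat\Pi)+n(\Pi-\hat\Pi)\hat\Gamma(\Pi-\hat\Pi)^\top$, the posterior has density proportional to $e^{-U}$ on $\Omega$, where

$$U=nF(X)+V,\qquad F(X)=\tfrac12\log\det(I+XX^\top),\qquad V=\mathrm{pen}-\log\mathcal J(\Phi)-\log\mathcal J(\Theta).$$

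The MAP estimator minimizes $U_0=nF(X)+\mathrm{pen}$.

## 4 Sampling through a log-concave surrogate

**Pilot.** In the manner of Durbin (1959), solve (1) by linear least squares:

$$\theta^\circ=\hat\Pi\,G(\hat\Pi)^+.\tag{5}$$

Write $E=\theta-\theta^\circ$, $J=DX(\theta^\circ)$ and $\hat H=J^*J$. Define the non-quadratic part of the potential by

$$W(E)=n^{-1}U(\theta^\circ+E)-\tfrac12\langle E,\hat HE\rangle .$$

**Surrogate.** Fix an odd, smooth, compactly supported function $\chi$, with $\chi(x)=x$ on $[-2,2]$ and $|\chi|\le3$. For a radius $\varepsilon$, let $\psi(E)$ apply $s\mapsto\varepsilon\chi(s/\varepsilon)$ to the singular values of $E$. Put

$$\tilde U(E)=n\left\{\tfrac12\langle E,\hat HE\rangle+W(\psi(E))\right\}.\tag{6}$$

Let $\tilde\pi$ be the law of $\theta^\circ+E$ when $E$ has density proportional to $e^{-\tilde U}$. The potentials $U$ and $\tilde U$ agree on the convex set $\mathcal B=\{\theta:\|\theta-\theta^\circ\|\le2\varepsilon\}$.

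**Algorithm.** Minimize $\tilde U$ by gradient descent from $E=0$, and then sample $\tilde\pi$. For the second step we use the following result of Altschuler and Chewi (2024); see also Fan et al. (2023).

> Suppose a potential on $\mathbb R^k$ has Hessian between $\alpha I$ and $\alpha'I$, with $\alpha>0$, and its minimizer is known. Then one can sample the associated density within total variation $\delta$ using an expected $(\alpha'/\alpha)\sqrt k\,\mathrm{polylog}(\alpha'k/(\alpha\delta))$ evaluations of the potential and its gradient.

**Computational cost.** The data enter only through the sufficient statistics of PE. One evaluation of (6) and its gradient takes $O(m^2)$ products of $d\times d$ matrices and a bounded number of dense factorizations of size $O(d)$. With the usual cubic count for factorizations, this is $O(m^2d^3)$ operations.

## 5 Statistical and computational guarantees

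The first result is deterministic. Its assumption refers only to the data and a reference point.

**Assumption 1.** The point $\theta^\circ$ is $\kappa$-regular, $\kappa^{-1}I\preceq\hat\Sigma\preceq\kappa I$, and

$$\max\left\{\|\hat\Pi-\Pi(\theta^\circ)\|,\ \|\hat\Gamma-\Gamma(\theta^\circ,\hat\Sigma)\|,\ e^{-m/\kappa},\ \sqrt{d(1+\sigma_-^{-2})/n}\right\}\le\eta .$$

Here $\Gamma(\theta,\Sigma)$ is the covariance of $x_t$ under the VARMA model $(\theta,\Sigma)$.

**Theorem 4 (Global log-concave approximation).** Put $\ell=\kappa+m+\log\{n(1+\sigma_+)\}$. There is a constant $C_0$, depending only on $(p,q)$, with the following property. If Assumption 1 holds and $\ell^{C_0}\eta\le\varepsilon\le\ell^{-C_0}$, then:

1. Both $\pi(\|\theta-\theta^\circ\|>\varepsilon)$ and $\|\pi-\tilde\pi\|_{\rm TV}$ are at most $\exp(-n\varepsilon^2/\ell^{C_0})$.
2. Everywhere, $\frac n2\hat H\preceq\nabla^2\tilde U\preceq2n\hat H$. Moreover $\ell^{-C_0}I\preceq\hat H\preceq\ell^{C_0}I$.
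3. The MAP estimator over all of $\Omega$ is unique and lies within $\varepsilon$ of $\theta^\circ$ in operator norm. It minimizes the surrogate built from $U_0$, which also satisfies part 2.

**Assumption 2.** The observations come from a stationary Gaussian VARMA($p,q$) model with $\kappa$-regular parameter $\theta^0$ and $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. The hyperparameters satisfy $\nu_0\le\kappa d$, $\|\Psi_0\|\le\kappa d$ and $\kappa^{-1}\le\sigma_i\le\kappa$. Finally, $T\ge3$ and $m\ge\kappa\log T$.

**Theorem 5 (Sampling at a nearly linear sample size).** There is a constant $C$, depending only on $(p,q)$, such that if Assumption 2 holds and

$$T\ge m^Cd,$$

then the following statements hold with probability at least $1-e^{-md}$ over the data.

1. *(Sampling.)* For every $\delta\in[e^{-T/m^C},1/2]$, the algorithm of Section 4 draws from a law within total variation $\delta$ of the posterior (3). Its expected number of evaluations is at most $d\,m^C\log^C(2/\delta)$.
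2. *(Contraction.)* The posterior satisfies $\pi\big(\|\theta-\theta^0\|>m^C\sqrt{d/T}\big)\le e^{-md}$.
3. *(Global optimization.)* The MAP estimator $\hat\theta$ is unique and satisfies
$$\|\hat\theta-\theta^0\|+\sum_{j\ge1}\|\Pi_j(\hat\theta)-\Pi_j(\theta^0)\|\le m^C\sqrt{d/T}.$$
It is computed to Frobenius accuracy $\delta\le1/2$ with $m^C\log(2/\delta)$ evaluations.

With $\kappa$ fixed and $m\asymp\log T$, the condition reads $T\ge d\,\mathrm{polylog}(d)$. The dependence on $\kappa$ is polynomial, so $\kappa$ may also grow with $d$. The variances $\sigma_i^2$ may be chosen from the data, since Theorem 4 is deterministic. Given $\theta$, the covariance has law $\mathrm{IW}(\Psi_0+R(\Pi(\theta)),n)$. Draws from the joint posterior and the posterior predictive distribution therefore have the same accuracy.

**Remark (Optimality).** Part 2 is optimal up to logarithms already for VAR(1). Take $\Sigma=I$ and $\Phi_1=hue_1^\top$, where $h\le1/2$ and $u$ ranges over a $1/2$-separated set of $e^{cd}$ unit vectors. The pairwise Kullback–Leibler divergences are $O(Th^2)$. Fano's inequality then forces an operator-norm error of order $\min\{1,\sqrt{d/T}\}$.

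Over most of the range $d\ll T\ll d^2$ covered by Theorem 5, the classical estimator is not even defined.

**Proposition 6 (Non-existence of the maximum-likelihood estimator).** Let $p,q\ge1$, $d\ge4$ and $d\le T\le d^2/2$. For Lebesgue-almost every data set, the exact Gaussian VARMA($p,q$) likelihood is unbounded over $\theta\in\Omega$ and $\Sigma\succ0$. This remains true if both companion matrices are required to have spectral radius zero.

Deistler and Pötscher (1984) study existence of the maximum for non-degenerate data. Proposition 6 shows that degeneracy is unavoidable up to a quadratic sample size. The reason is that a moving-average term can direct of order $d^2$ coefficients into a single equation.

## Conclusion

For identified, well-conditioned VARMA models of fixed orders, full Bayesian inference takes polynomial time. Up to logarithms it needs no more data than a vector autoregression.

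We do not cover the case in which both orders are over-specified. There (R2) fails and the data do not determine the coefficients. The seasonal and exogenous extensions of PE also remain open. The exponent $C$ has not been optimized, and we make no claim about running times at moderate $d$.

## Appendix A. Proof of Proposition 3

We use two standard Jacobians on lower-triangular matrices. The map $L\mapsto LL^\top$ has Jacobian $2^d\prod_iL_{ii}^{d+1-i}$. For lower-triangular $K$, the map $L\mapsto LK$ has Jacobian $\prod_iK_{ii}^{d+1-i}$. Note also that $\omega(LL^\top)=\prod_iL_{ii}^{2(d+1-i)}$.

Let the innovation covariance $S$ of $y$ vary. The map $(B,S)\mapsto(P,S)$ has the same Jacobian as $B\mapsto P$ at fixed $S$. We factor it through the autocovariances.

**Step 1: from $(B,S)$ to $\gamma_{0:r}$.** The Yule–Walker equations are

$$\gamma_0-B_{1:r}\Xi_rB_{1:r}^\top-S=0,\qquad \gamma_{1:r}-B_{1:r}\Xi_r=0 .$$

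Their derivative in $(B,S)$ is block triangular, with absolute determinant $(\det\Xi_r)^d$.

For the derivative in $\gamma$, let $\mathcal C$ be the companion matrix with first block row $B_{1:r}$. The operator $\mathcal L(Z)=Z-\mathcal CZ\mathcal C^\top$ on symmetric matrices has determinant $\prod_{i\le j}(1-\lambda_i\lambda_j)$. For $i,j\ge2$, its blocks are $Z_{ij}-Z_{i-1,j-1}$.

These differences, together with the first block row of $Z$, form volume-preserving coordinates. Hence $\det\mathcal L$ is the determinant of the map from a block-Toeplitz $Z$ to the first block row of $\mathcal L(Z)$. That map gives the Yule–Walker equations of lags $0,\dots,r-1$. The matrix $\gamma_r$ occurs only in the last equation, with coefficient one. So this step has Jacobian $(\det\Xi_r)^d/\det\mathcal L$.

**Step 2: from $\gamma_{0:r}$ to $(\gamma_0,P)$.** The matrix $\gamma_s$ equals $L_{s-1}^fP_s(L_{s-1}^b)^\top$ plus a function of lower lags. Also $\det\Sigma_s^f=\det\Sigma_s^b$ and $\prod_{s<r}\det\Sigma_s^f=\det\Xi_r$. The Jacobian is therefore $(\det\Xi_r)^{-d}$.

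**Step 3: from $(\gamma_0,P)$ to $(S,P)$.** By (2), $\operatorname{chol}(S)=\operatorname{chol}(\gamma_0)K$, where $K$ depends only on $P$. The Jacobian is $\omega(S)/\omega(\gamma_0)$, which equals $1/\omega(\gamma_0)$ at $S=I$.

**Step 4: from $P_s$ to $M_s$.** Drop the index and put $K=\operatorname{chol}(I-P^\top P)$. For lower-triangular $L$, set

$$M=PL^\top,\qquad Q=LL^\top-M^\top M=(LK)(LK)^\top.$$

At $Q=I$ we have $L=K^{-1}$, and $M$ is the PAR coordinate. The chain $(P,Q)\to(P,L)\to(M,L)\to(M,Q)$ then has Jacobian

$$\frac{(\det L)^d\prod_iL_{ii}^{d+1-i}}{\prod_iK_{ii}^{d+1-i}}=\frac{1}{(\det K)^d\,\omega(KK^\top)} .$$

By (2), the product over $s$ telescopes to $(\det\gamma_0)^{d/2}\omega(\gamma_0)/\omega(\Sigma_r^b)$. Multiplying the four factors gives (4). ∎

## Appendix B. Proof of Theorem 4

Constants $C$ depend only on $(p,q)$ and may change from line to line. They never depend on $C_0$, which is chosen last. Since $\ell\ge2$, numerical factors are absorbed into $\ell^C$.

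Put $\zeta=\varepsilon+\eta/\varepsilon$. The hypotheses give

$$\zeta\le2\ell^{-C_0},\qquad \eta\le\varepsilon\zeta,\qquad d(1+\sigma_-^{-2})\le n\eta^2,\qquad n\varepsilon^2\ge d\ell^{2C_0}.\tag{7}$$

By (R1), the spectrum of $\Gamma(\theta^\circ,\hat\Sigma)$ lies in $[\kappa^{-5},\kappa^5]$. Hence $\|\hat\Gamma^{\pm1}\|\le\ell^C$.

Write $\Pi^\circ=\Pi(\theta^\circ)$. For $Y=(Y_1,\dots,Y_m)$, let $\Theta^\circ\star Y$ be the matrix with blocks $Y_j-\sum_i\Theta_i^\circ Y_{j-i}$, where $Y_j=0$ for $j\le0$. Equation (1) gives the global identity

$$(\theta-\theta^\circ)\,G(\Pi(\theta))=\Theta^\circ\star\{\Pi(\theta)-\Pi^\circ\}.\tag{8}$$

### B.1 Preliminaries

**Lemma 7 (Local bounds).** If $\|E\|\le3\varepsilon$, then $\theta=\theta^\circ+E$ satisfies the bounds in (R1) with $2\kappa$, on the same disk. For every direction $h$,

$$\ell^{-C}\|h\|_F\le\|Jh\|_F\le\ell^C\|h\|_F,\qquad \|DX(\theta)h-Jh\|_F\le\ell^C\varepsilon\|h\|_F,$$

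$$\|X(\theta)\|\le\ell^C(\eta+\|E\|),\qquad \mathrm{pen}\le\ell^Cn\eta^2,$$

$$\|\nabla W(E)\|\le\ell^C\varepsilon\zeta,\qquad |D^2W(E)[h,h]|\le\ell^C\varepsilon\|h\|_F^2 .$$

The same holds when $W$ is built from $U_0$.

*Proof.* The first claim follows from a Neumann series.

*Step 1 (dimension-free calculus).* Call a matrix-valued map *tame* if it is a sum or integral of monomials $c_0E^\#c_1\cdots E^\#c_j$, where each $E^\#$ is $E$ or $E^\top$, and

$$\sum\|c_0\|\cdots\|c_j\|\,t^j\le\ell^C\quad\text{for some }t\ge\ell^{-C}.$$

Sums, products and transposes preserve tameness. Shrinking $t$ makes the non-constant part small, so we may also substitute into the Neumann and logarithmic series.

For a tame $f$, $\|E\|\le3\varepsilon$ and $j=1,2$, Hölder's inequality gives

$$\|D^jf(E)[h_1,\dots,h_j]\|_u\le\ell^C\prod_i\|h_i\|_{u_i},\qquad 1/u=\sum_i1/u_i.\tag{9}$$

If every monomial has degree at least three, the right side gains a factor $\varepsilon^{3-j}$. In particular, $\operatorname{tr}f$ has gradient at most $\ell^C$ in operator norm, and Hessian at most $\ell^C$ with respect to the Frobenius norm.

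The maps $\Phi(z)^{-1}$ and $\Theta(z)^{-1}$ are tame, uniformly on $|z|\le e^{1/\kappa}$. By Cauchy and spectral integrals, so are $\Pi$, $X$, and the matrices $\Xi_{r+1}$ associated with $B=\Phi$ and $B=\Theta$.

*Step 2 (likelihood).* The upper bounds on $X$, $J$ and $DX-J$ follow from (9) and $\|X(\theta^\circ)\|\le\ell^C\eta$. Differentiating (8) gives $hG(\Pi^\circ)=\Theta^\circ\star D\Pi[h]$. Together with (R2), this gives the lower bound on $J$.

Now expand $F(X)=\frac12\operatorname{tr}\log(I+XX^\top)$. The monomials containing $X(\theta^\circ)$ sum to $\eta$ times the trace of a tame map. The others sum to $\frac12\|JE\|_F^2$ plus terms of degree at least three. Thus $F(X)-\frac12\|JE\|_F^2$ has gradient at most $\ell^C(\eta+\varepsilon^2)$ and Hessian at most $\ell^C\varepsilon$.

*Step 3 (Jacobian).* Each principal log-minor of $\Xi_{r+1}$ is a constant plus the trace of a tame map. By Schur complements, $\frac d2\log\det\gamma_0-\log\omega(\Sigma_r^b)$ is a combination of such log-minors with total weight $O(d)$.

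For the remaining factor in (4), put $t_j=\sum_i\lambda_i^j$. Then

$$-\log\prod_{i\le j}(1-\lambda_i\lambda_j)=\sum_{j\ge1}\frac{t_j^2+t_{2j}}{2j},\qquad |t_j|\le rd\,e^{-j/\kappa}.$$

The number $-t_j/j$ is the $j$th Taylor coefficient of $\log\det B(z)$. So $t_j$ is a constant plus $je^{-j/\kappa}$ times the trace of a tame map. Using (9) and $\|h\|_1^2\le d\|h\|_F^2$, both the gradient and the Hessian of $\log\mathcal J$ are at most $\ell^Cd$.

*Step 4 (penalty).* The matrices $M_s$ are obtained from $\Xi_{r+1}$ by boundedly many sums, products, inversions and Cholesky factorizations. All matrices and inverses that occur have norm at most $\ell^C$.

At $S=LL^\top$, the Cholesky derivative is $h\mapsto L\,\mathsf t(L^{-1}hL^{-\top})$, where $\mathsf t$ keeps the lower triangle and halves the diagonal. Since $\mathsf t$ is a Frobenius contraction, the first two derivatives of $\vartheta$ are at most $\ell^C$ in Euclidean norms. Also $\|\vartheta\|_2\le\ell^C\sqrt d$.

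Hence pen, its gradient and its Hessian are at most $\ell^Cd\sigma_-^{-2}$. By (7), $V/n$ contributes at most $\ell^C\eta^2$ to both derivative bounds for $W$. ∎

### B.2 The inverse information in operator norm

Lemma 7 bounds $\hat H^{-1}$ in Frobenius norm. Converting this directly to operator norm would lose a factor $\sqrt d$. The structure of the VARMA tangent space removes that loss. A similar description by inner functions is used in rational $H^2$ approximation (Baratchart and Olivi, 1998).

**Lemma 8.** For every $h$, $\|\hat H^{-1}h\|\le\ell^C\|h\|$.

*Proof.* We work over $\mathbb C$. Let $\mathbb H^2$ be the Hardy space of $d\times d$ matrix functions, and let $\mathsf P_+$ be the orthogonal projection from $L^2$ of the circle onto it. An inner function is an element of $\mathbb H^2$ that is unitary almost everywhere on the circle.

Put $\bar\Theta=\Theta^\circ\hat\Sigma^{1/2}$ and $K=(\Phi^\circ)^{-1}\bar\Theta$. Let $E^\Phi(z)$ and $E^\Theta(z)$ be the polynomials without constant term whose coefficients are the two parts of $E$. Define

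$$J_\infty E=z^{-1}\bar\Theta^{-1}(E^\Phi-E^\Theta A^\circ)K\in\mathbb H^2,\qquad H=J_\infty^*J_\infty .$$

*Step 1 (reduction to $H$).* We have

$$\langle E,\hat HE'\rangle=\operatorname{tr}\big(\hat\Sigma^{-1}D\Pi[E]\,\hat\Gamma\,D\Pi[E']^\top\big)$$

for real $E,E'$. The form of $H$ is the same expression with all lags included and with the model covariance in place of $\hat\Gamma$. Cauchy's estimate gives $\|D\Pi_j[E]\|_u\le\ell^Ce^{-j/\kappa}\|E\|_u$. Assumption 1 therefore yields

$$|\langle E,(\hat H-H)E'\rangle|\le\ell^C\eta\,\|E\|_1\|E'\|.$$

By duality and a Neumann series, it suffices to prove the lemma for $H$.

*Step 2 (the tangent space).* The range of $J_\infty$ consists of the functions $\bar\Theta^{-1}N$, where every row of $N$ lies in

$$\mathcal N=\{eK-e':\ e,e'\text{ row polynomials},\ \deg e<p,\ \deg e'<q\}.$$

This space is invariant under the backward shift. Indeed, write $e=e(0)\Phi^\circ+z\tilde e$ with $\deg\tilde e<p$. Then

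$$eK-e'=z\tilde eK+\{e(0)\bar\Theta-e'\},$$

and the term in braces is a polynomial of degree at most $q$.

The space $\mathcal N$ is finite-dimensional and contains all row polynomials of degree less than $q$. By the Beurling–Lax theorem (Lax, 1959), the elements of $\mathbb H^2$ with rows orthogonal to $\mathcal N$ form a space $z^q\mathbb H^2\mathcal V$, with $\mathcal V$ inner.

Thus $Y\in\mathbb H^2$ is orthogonal to the range of $J_\infty$ exactly when $\mathsf P_+(\bar\Theta^{-*}Y)\in z^q\mathbb H^2\mathcal V$. The operator $Y\mapsto\mathsf P_+(\bar\Theta^{-*}Y)$ has inverse $Y\mapsto\mathsf P_+(\bar\Theta^*Y)$. The condition is therefore $Y\in(z^q\bar\Theta^*)\mathbb H^2\mathcal V$.

The function $z^q\bar\Theta^*$ is a polynomial that is invertible on the circle. Let $\mathcal U$ be its inner factor. The orthogonal complement is then $\mathcal U\mathbb H^2\mathcal V$, and the orthogonal projection of $L^2$ onto the range of $J_\infty$ is

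$$\mathsf PY=\mathsf P_+Y-\mathcal U\,\mathsf P_+(\mathcal U^*Y\mathcal V^*)\,\mathcal V.\tag{10}$$

*Step 3 (Schatten bounds).* Give matrix functions the norm $(\int\|Y\|_u^u)^{1/u}$, with $u\ge2$ a power of two. Multiplication by $\mathcal U$ or $\mathcal V$ is an isometry. The matrix form of M. Riesz's theorem states that $\mathsf P_+$ has norm at most $Cu$.

We recall Cotlar's argument for this. Let $c_u$ be the norm of conjugation $f\mapsto\tilde f$ on Hermitian mean-zero trigonometric polynomials. Analyticity of $(f+i\tilde f)^2$ gives $\tilde f^2=f^2+(f\tilde f+\tilde ff)^\sim$. Hölder's inequality then gives $c_{2u}\le2c_u+1$, and $c_2=1$. The claim follows by splitting into Hermitian parts.

By (10), $\mathsf P$ also has norm at most $Cu$.

*Step 4 (inversion).* Define $\mathcal IY$ by taking coefficients $1,\dots,m$ of $z\bar\Theta YK^{-1}$ and multiplying on the right by $G(\Pi^\circ)^+$. The first $m$ coefficients of $E^\Phi-E^\Theta A^\circ$ form the matrix $EG(\Pi^\circ)$. So $\mathcal IJ_\infty$ is the identity, and

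$$\mathcal I\,\mathsf P\,\mathcal I^*=\mathcal IJ_\infty H^{-1}J_\infty^*\mathcal I^*=H^{-1}.$$

By (R1) and (R2), $\mathcal I$ has norm at most $\ell^C$ for every Schatten exponent. By duality, so does $\mathcal I^*$. Choose $u\asymp\log(2d)$, so that $\|h\|_u\le C\|h\|$. Then

$$\|H^{-1}h\|\le\|H^{-1}h\|_u\le\ell^Cu\,\|h\|_u\le\ell^C\|h\|.\qquad ∎$$

### B.3 The surrogate

**Lemma 9.** Part 2 of Theorem 4 holds. Moreover,

$$\mathbb E_{\tilde\pi}\|E\|\le\ell^C\varepsilon\zeta,\qquad \tilde\pi(\|E\|>\varepsilon)\le\exp(-n\varepsilon^2/\ell^C).$$

The minimizer $\hat E$ of the surrogate, built from either $U$ or $U_0$, satisfies $\|\hat E\|\le\ell^C\varepsilon\zeta$.

*Proof.* Let $Z$ be the symmetric matrix with off-diagonal blocks $E,E^\top$ and zero diagonal blocks. Then $\psi(E)$ is the upper off-diagonal block of

$$\varepsilon\chi(Z/\varepsilon)=\varepsilon\int\hat\chi(t)\,e^{itZ/\varepsilon}\,dt .$$

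Differentiate the exponential by Duhamel's formula and apply Hölder's inequality. This gives

$$\|D\psi[h]\|_u\le C\|h\|_u,\qquad \|D^2\psi[h,h]\|_1\le C\|h\|_F^2/\varepsilon.$$

Since $\|\psi\|\le3\varepsilon$, Lemma 7 and the chain rule give, for every $E$,

$$\|\nabla(W\circ\psi)\|\le\ell^C\varepsilon\zeta,\qquad |D^2(W\circ\psi)[h,h]|\le\ell^C\zeta\|h\|_F^2 .$$

The second bound and the bounds on $J$ prove part 2.

Next, $E=\hat H^{-1}\{\nabla\tilde U(E)/n-\nabla(W\circ\psi)(E)\}$. Lemma 8 gives

$$\|E\|\le\ell^C\{\|\nabla\tilde U(E)\|/n+\varepsilon\zeta\}.\tag{11}$$

This proves the claim about $\hat E$.

It remains to bound the score, which is sub-Gaussian for any smooth potential (Negrea, 2022). Indeed,

$$\tilde U(E-h)\le\tilde U(E)-\langle\nabla\tilde U(E),h\rangle+n\ell^C\|h\|_F^2.$$

Exponentiating and integrating over $E$ gives $\mathbb E_{\tilde\pi}e^{\langle\nabla\tilde U,h\rangle}\le e^{n\ell^C\|h\|_F^2}$. Apply this to rank-one $h$, using $1/4$-nets of the two unit spheres. With $\tilde\pi$-probability at least $1-e^{-t^2}$,

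$$\|\nabla\tilde U\|\le\ell^C\sqrt n\,(\sqrt d+t).$$

Insert this into (11) and use $\sqrt{d/n}\le\varepsilon\zeta$. ∎

### B.4 Removing a low-rank error

We now compare an arbitrary parameter with one in $\mathcal B$. Let $g_k(\theta)$ be the Euclidean norm of the largest $(m+1)k$ singular values of $X(\theta)$, padded with zeros if necessary.

**Lemma 10 (Likelihood).** There is a number $b=\ell^{-C}$ with the following property. Suppose $\theta-\theta^\circ$ has exactly $k\ge1$ singular values above $\varepsilon$. Let $\theta'\in\mathcal B$ satisfy $\operatorname{rank}(\theta-\theta')\le k$. Then

$$F(X(\theta))\ge F(X(\theta'))-\tfrac12g_k(\theta')^2+bk\varepsilon^2 .$$

*Proof.* Write $X=X(\theta)$ and $X'=X(\theta')$.

*Step 1 (large errors are visible).* Put $Y=\Pi(\theta)-\Pi^\circ$ and $\tau=\varepsilon/\{2(q+1)\kappa^2\}$. Suppose $Y$ has $j'$ singular values above $\tau$. Split $Y=Y'+Y''$, with $\operatorname{rank}Y'=j'$ and $\|Y''\|\le\tau$.

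In (8), the term $Y'$ contributes rank at most $qj'$ on the left and $(q+1)j'$ on the right. Hence

$$\operatorname{rank}\{E\,G(\Pi^\circ+Y'')-\Theta^\circ\star Y''\}\le(2q+1)j'.$$

By (R2), $G(\Pi^\circ+Y'')$ has a right inverse of norm at most $2\kappa$. Also $\|\Theta^\circ\star Y''\|\le(q+1)\kappa\tau$. So $E$ is within $\varepsilon$ of a matrix of rank at most $(2q+1)j'$, which forces $k\le(2q+1)j'$.

With $j=\lceil k/(2q+1)\rceil$, we obtain

$$s_j(X)\ge\ell^{-C}(\tau-\eta)\ge\ell^{-C}\varepsilon.$$

*Step 2 (the change has low rank).* We have

$$A'-A=(\Theta')^{-1}\{(\Phi'-\Phi)-(\Theta'-\Theta)A\}.$$

The expression in braces takes values in the column space of $\theta-\theta'$. Only $m$ coefficients of $(\Theta')^{-1}$ affect the truncation. Thus $\operatorname{rank}(X-X')\le mk$.

*Step 3 (splitting the determinant).* Let $P$ project onto the span of the columns of $X-X'$ and the top $j$ left singular vectors of $X$. Its rank is at most $(m+1)k$. Put

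$$Q=X^\top(I-P)X=X'^\top(I-P)X'.$$

By Lemma 7, $0\preceq Q\preceq I$. For $Z\in\{X,X'\}$,

$$2F(Z)=\log\det(I+Q)+\log\det\{I+PZ(I+Q)^{-1}Z^\top P\}.$$

For $Z=X$, the last term is at least $j\log\{1+s_j(X)^2/2\}\ge\ell^{-C}k\varepsilon^2$. For $Z=X'$, it is at most $\|PX'\|_F^2\le g_k(\theta')^2$. Subtracting proves the lemma. ∎

Put $\Lambda=(1+\sigma_+)n^2$. Then $\log\Lambda\le2\ell$ and $d,\ell\le\Lambda$.

**Lemma 11 (Prior).** If $\|\vartheta(\theta)\|_2\le\Lambda$, then $\|\theta\|\le\Lambda^C$. If also $\theta'\in\mathcal B$ and $\operatorname{rank}(\theta-\theta')\le k$ with $k\ge1$, then

$$V(\theta')-V(\theta)\le\ell^Cnk\eta^2 .$$

*Proof.* Let $B,B'$ be either the two AR polynomials or the two MA polynomials.

*Step 1 (polynomial bounds).* The matrix $I-P_s^\top P_s$ has eigenvalues $1/\{1+s_i(M_s)^2\}$. By (2), every $L_s^f,L_s^b$ and its inverse has norm at most $\Lambda^C$. The Levinson recursion expresses $B_j$ as a fixed polynomial in these matrices and the $P_s,P_s^\top$. Hence $\|B_j\|$, $\|\gamma_0\|$ and $\|\Xi_{r+1}\|$ are at most $\Lambda^C$.

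For $s\le r+1$, the covariance of $s$ consecutive values given the earlier past is $(Z^\top Z)^{-1}$. Here $Z$ is block triangular with blocks $I,-B_1,\dots$. This covariance is at least $\Lambda^{-C}I$. Consequently

$$\Xi_{r+1}\succeq\Lambda^{-C}I,\qquad \mathcal C^r\Xi_r(\mathcal C^r)^\top\preceq(1-\Lambda^{-C})\,\Xi_r.$$

Summing powers of $\mathcal C$ gives $\|B(z)^{-1}\|\le\Lambda^C$ for $|z|\le1$. The same bounds hold for $B'$ by Lemma 7.

*Step 2 (eigenvalues).* Put $f=\det B$ and $f'=\det B'$. Since $B(z)-B'(z)$ has rank at most $k$, Step 1 gives

$$\big|\log|f(z)|-\log|f'(z)|\big|\le Ck\ell\qquad(|z|\le1).$$

Use this at the eigenvalues of each companion matrix, together with the identity $\prod_if'(\lambda_i)=\prod_jf(\lambda'_j)$. It follows that

$$\Big|\sum_i\log|f(\lambda_i)|-\sum_j\log|f'(\lambda_j')|\Big|\le Cdk\ell .$$

Now $\prod_{i\le j}(1-\lambda_i\lambda_j)^2=f(1)f(-1)\prod_if(\lambda_i)$. So the logarithm of this factor in (4) changes by at most $Cdk\ell$.

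*Step 3 (minors).* Drive both autoregressions by the same noise, and use

$$B^{-1}-B'^{-1}=B'^{-1}(B'-B)B^{-1}.$$

The middle factor takes values in a fixed subspace of dimension at most $k$. The $j$th coefficient of $B'^{-1}$ has norm at most $2\kappa e^{-j/\kappa}$.

Cut that series after $\ell^C$ terms. Then $\Xi_{r+1}-\Xi'_{r+1}$ is a matrix of rank at most $k\ell^C$ plus a remainder of norm at most $\Lambda^{-C'}$. Any fixed $C'$ can be achieved by enlarging $C$.

By Step 1, the remainder changes each principal log-minor by at most one, and the low-rank part changes it by at most $k\ell^C$. These minors have total weight $O(d)$ in (4). Therefore

$$|\log\mathcal J(B)-\log\mathcal J(B')|\le\ell^Cdk.$$

Finally, $\mathrm{pen}(\theta)\ge0$ and $\mathrm{pen}(\theta')\le\ell^Cn\eta^2$. The claim follows from (7). ∎

### B.5 The posterior outside the ball

The loss $g_k^2/2$ in Lemma 10 may exceed the gain $bk\varepsilon^2$. We absorb it by a concentration inequality whose constant is almost sharp.

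**Step 1: a small reduction of the loss.** On $\mathcal B$, Lemma 7 gives $g_k^2\le\ell^Ck\varepsilon^2$. Choose $\beta=\ell^{-C}<1$ such that $\beta g_k^2\le bk\varepsilon^2$ there, and put $a=n(1-\beta)$. Under the hypotheses of Lemmas 10 and 11,

$$U(\theta)\ge U(\theta')-\tfrac a2g_k(\theta')^2+nk\big(\tfrac12b\varepsilon^2-\ell^C\eta^2\big).\tag{12}$$

**Step 2: an exponential moment.** Let $\pi_{\mathcal B}$ be $\pi$ conditioned on $\mathcal B$. It equals $\tilde\pi$ conditioned on $\mathcal B$. For large $C_0$, Lemma 7 shows that on $\mathcal B$:

- $\nabla^2U\succeq n(1-\beta/4)\hat H$;
- $g_k$ is $(1+\beta/8)$-Lipschitz in the norm $h\mapsto\|Jh\|_F$.

Under an $\alpha$-strongly log-concave law on a convex set, an $L$-Lipschitz function is sub-Gaussian about its mean with variance proxy $L^2/\alpha$ (Bobkov and Ledoux, 2000). For $g_k$ this proxy is

$$v=\frac{(1+\beta/8)^2}{n(1-\beta/4)},\qquad\text{and}\qquad av\le1-\beta/4 .$$

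By Lemmas 7 and 9, the mean of $g_k$ under $\pi_{\mathcal B}$ satisfies $\bar g\le\ell^C\sqrt k\,\varepsilon\zeta$. Write $e^{ag^2/2}=\mathbb E\,e^{\sqrt a\,\xi g}$ with $\xi\sim N(0,1)$, and integrate first over $\pi_{\mathcal B}$. This gives

$$\mathbb E_{\pi_{\mathcal B}}e^{ag_k^2/2}\le(1-av)^{-1/2}\exp\left\{\frac{a\bar g^2}{2(1-av)}\right\}\le\exp(\ell^Cnk\varepsilon^2\zeta^2).\tag{13}$$

The last step uses $n\varepsilon^2\zeta^2\ge d$, which follows from (7).

**Step 3: summing over low-rank errors.** Let $\mathcal A_k$ be the set of $\theta\in\Omega$ such that $\|\vartheta\|_2\le\Lambda$ and $E$ has exactly $k$ singular values above $\varepsilon$.

The matrices of rank at most $k$ and norm at most $\Lambda^C$ have an operator-norm $\varepsilon$-net $\mathcal Q_k$ consisting of matrices of rank at most $k$. Discretizing the two factors of a rank-$k$ factorization gives

$$|\mathcal Q_k|\le(\Lambda^C/\varepsilon)^{Cdk}\le\exp(\ell^Cdk).$$

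Every $\theta\in\mathcal A_k$ is $\theta'+Q$ for some $Q\in\mathcal Q_k$ and $\theta'\in\mathcal B$. Translation by $Q$ preserves Lebesgue measure. Hence (12) and (13) give

$$\pi(\mathcal A_k)\le\frac{\int_{\mathcal A_k}e^{-U}}{\int_{\mathcal B}e^{-U}}\le\exp\left\{-nk\varepsilon^2\big(\tfrac b2-\ell^C\zeta^2\big)\right\}\le e^{-nbk\varepsilon^2/4}.$$

**Step 4: the far tail.** Since $F\ge0$,

$$\int_{\|\vartheta\|_2>\Lambda}e^{-U}d\theta\le\int_{\|\vartheta\|_2>\Lambda}e^{-\mathrm{pen}}d\vartheta\le e^{-n^4/4}(4\pi\sigma_+^2)^{n_{\rm par}/2}.$$

On $\mathcal B$, Lemma 7 and (4) give $U\le\ell^Cn^2$. Also $\mathcal B$ contains a cube of side $\varepsilon/\sqrt{n_{\rm par}}$. Thus $\int_{\mathcal B}e^{-U}\ge\exp(-\ell^Cn^2)$. As $n\ge\ell^{2C_0}$, the far tail has posterior mass at most $e^{-n}$.

Summing over $k\ge1$ gives $\pi(\|E\|>\varepsilon)\le\exp(-n\varepsilon^2/\ell^C)$. The laws $\pi$ and $\tilde\pi$ coincide after conditioning on $\|E\|\le\varepsilon$. Their total variation distance is therefore at most the sum of their masses outside that set. With Lemma 9, this proves part 1.

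### B.6 Proof for the MAP estimator

Let $\hat\theta=\theta^\circ+\hat E$ minimize the surrogate built from $U_0$. By Lemma 9, it is the unique minimizer of $U_0$ on $\mathcal B$, and $g_k(\hat\theta)\le\ell^C\sqrt k\,\varepsilon\zeta$.

Take any $\theta\in\Omega$ for which $E$ has $k\ge1$ singular values above $\varepsilon$. Delete these singular components to obtain $\theta'\in\mathcal B$. Inequality (12) holds for $U_0$ with no bound on $\vartheta$, because there is no Jacobian term.

Strong convexity and the Lipschitz bound from Step 2 give

$$U_0(\theta')\ge U_0(\hat\theta)+\frac{\{g_k(\theta')-g_k(\hat\theta)\}^2}{2v}.$$

Substitute this into (12) and minimize over the real number $g_k(\theta')$. The result is

$$U_0(\theta)-U_0(\hat\theta)\ge-\frac{a\,g_k(\hat\theta)^2}{2(1-av)}+nk\big(\tfrac12b\varepsilon^2-\ell^C\eta^2\big)>0 .$$

This proves part 3 and completes the proof of Theorem 4. ∎

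## Appendix C. Proof of Theorem 5

Here $\kappa\le m$ and $\log T\le m$. We write $\eta_0$ for quantities of the form $m^C\sqrt{d/T}$. The exponent in the condition $T\ge m^Cd$ is chosen last.

**Step 1: sample moments.** Let $w_t$ stack $z_{t+1}$ and $x_t$. Its covariance has spectrum in $[\kappa^{-5},\kappa^5]$. For a unit vector $u$, the Gaussian vector $(u^\top w_t)_t$ has covariance of norm at most $(m+1)\kappa^5$.

By Laurent and Massart (2000, Lemma 1), the average of $(u^\top w_t)^2$ is within $Cm\kappa^5(\sqrt{x/T}+x/T)$ of its mean, with probability at least $1-2e^{-x}$. Take $x=Cmd$ and a $1/4$-net of the sphere in $\mathbb R^{(m+1)d}$. With probability at least $1-e^{-md}$, the sample second moment of $w_t$ is then within $\eta_0$ of its expectation in operator norm. We work on this event.

We have $z_{t+1}=\Pi(\theta^0)x_t+a_{t+1}+\rho_t$, where

$$\|\operatorname{Cov}\rho_t\|^{1/2}\le m^Ce^{-m/\kappa}\le m^C/T.$$

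Regression coefficients and Schur complements are Lipschitz on well-conditioned matrices. The hyperparameters contribute $O(m^Cd/T)$. Hence

$$\|\hat\Pi-\Pi(\theta^0)\|+\|\hat\Sigma-\Sigma\|+\|\hat\Gamma-\Gamma(\theta^0,\Sigma)\|\le\eta_0 .$$

**Step 2: the pilot.** By (R2), $G(\hat\Pi)$ has full row rank and $\|G(\hat\Pi)^+\|\le2\kappa$. Equations (1) and (5) give

$$\theta^\circ-\theta^0=\big[\Theta^0\star\{\hat\Pi-\Pi(\theta^0)\}\big]G(\hat\Pi)^+,\qquad\text{so}\qquad\|\theta^\circ-\theta^0\|\le\eta_0 .$$

Near $\theta^0$, the resolvent identity and Cauchy's estimate give

$$\|\Pi_j(\theta)-\Pi_j(\theta^0)\|\le m^Ce^{-j/\kappa}\|\theta-\theta^0\|.\tag{14}$$

The spectral density, and hence $\Gamma(\theta,\Sigma)$, is likewise $m^C$-Lipschitz in operator norm. Since $e^{-m/(2\kappa)}\le T^{-1/2}$, Assumption 1 holds with $2\kappa$ in place of $\kappa$, with $\eta=\eta_0$, and with $\ell\le m^C$.

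**Step 3: conclusion.** Apply Theorem 4 with $\varepsilon=\ell^{C_0}\eta$. This gives part 2 and, by (14), the error bound in part 3.

For the algorithms take $\varepsilon=\ell^{-C_0}$. The surrogates have condition number at most $m^C$. Gradient descent therefore reaches accuracy $\delta$ in $m^C\log(2/\delta)$ steps, which completes part 3.

For sampling, let $\alpha$ be the strong convexity constant of $\tilde U$. Stop gradient descent at a point where the gradient has Frobenius norm at most $\delta\sqrt\alpha/3$. Subtracting the corresponding linear term makes that point the exact minimizer. By the log-Sobolev and Pinsker inequalities, this changes $\tilde\pi$ by at most $\delta/3$ in total variation.

Apply the sampling result quoted in Section 4 with accuracy $\delta/3$ and $k=n_{\rm par}$, so that $\sqrt k=O(d)$. Finally, $\|\pi-\tilde\pi\|_{\rm TV}\le\exp(-n/\ell^{3C_0})\le\delta/3$ in the stated range of $\delta$. This proves part 1. ∎

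## Appendix D. Proofs of Propositions 2 and 6

### D.1 Proof of Proposition 2

Constants here depend on $\sigma$. By the standard norm bound for Gaussian matrices, $\|\Phi_1\|,\|\Theta_1\|\le\sigma+1/2<1$ with probability at least $1-2e^{-cd}$. On this event (R1) holds.

Put $\Delta=\Phi_1-\Theta_1$ and $S=\Phi_1+\Theta_1$, which are independent. The first three block columns of $G$ have block rows $(I,0,0)$ and $(-I,\Delta,\Theta_1\Delta)$. It therefore suffices to exclude, for a small constant $t$, any unit vector $u$ with $\|u^\top\Delta\|\le t$ and $\|u^\top\Theta_1\Delta\|\le t$.

If such a vector exists, then some $u$ in a fixed $t$-net of size at most $(3/t)^d$ satisfies

$$\|u^\top\Delta\|\le Ct,\qquad \|w^\top\Delta\|\le Ct,\qquad\text{where } w=(I-uu^\top)S^\top u .$$

For fixed $u$, we have $\mathbb P(\|w\|\le\sqrt t)\le(C\sqrt t)^{d-1}$. Given $S$, the Gaussian vectors $u^\top\Delta$ and $w^\top\Delta$ are independent. The probability of the displayed event is therefore at most

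$$(Ct)^d\big\{(C\sqrt t)^{d-1}+(C\sqrt t)^d\big\}.$$

The union bound is at most $(Ct^{1/4})^d$, which is at most $e^{-d}$ for small $t$. ∎

### D.2 Proof of Proposition 6

Let $\Theta_1$ have ones on the superdiagonal and zeros elsewhere. Let $\Phi_1=\Theta_1+\Delta$, where $\Delta$ is strictly upper triangular with $\Delta_{d-1,d}=1$. Set all higher lags to zero, and take $\Sigma=\operatorname{diag}(s,1,\dots,1)$. Both companion matrices are nilpotent.

Channels $2,\dots,d$ form a VARMA process that is independent of $(a_{1,t})$ and whose law does not involve $s$. Since $\Pi_j=\Theta_1^{j-1}\Delta$, the first equation reads

$$z_{1,t}=\sum_{1\le j<i\le d}\Delta_{ji}\,z_{i,t-j}+a_{1,t}.\tag{15}$$

There are $d(d-1)/2-1\ge T-d+1$ free coefficients. Their regressor matrix on the rows $t=d,\dots,T$ has full row rank for almost all data. To see this, it suffices to exhibit one data set with a nonzero maximal minor. Partition the rows into consecutive runs, one per channel, each no longer than that channel's number of free lags. Give each channel a single unit impulse just before its run. The regressor columns then include every coordinate vector.

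We may thus choose $\Delta$ so that (15) has zero residual for all $t=d,\dots,T$.

Condition on the observed values of channels $2,\dots,d$. The first channel is then Gaussian, with a mean independent of $s$ and covariance $sI+\operatorname{diag}(Q,0)$. Here $Q$ has size $d-1$ and accounts for the unobserved presample values.

The matrix $Q$ is positive definite. Indeed, the presample values have a non-degenerate conditional law, and equation $t<d$ contains $z_{d,t-d+1}$ with coefficient one and no earlier value. The last $T-d+1$ observations equal their conditional means. The likelihood therefore grows like a positive constant times $s^{-(T-d+1)/2}$ as $s\downarrow0$. ∎
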